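# Aggregation in the Best Basis: sharp limits on the coefficient-wise combination of black box solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical solver returns a field, and several such fields can be combined grid point by grid point, Fourier mode by Fourier mode, or in any other basis. We determine how close the best basis brings Minimal Variance Aggregation to the best linear unbiased aggregate, whose weights are operators. We consider $n$ unbiased solvers with $d$-dimensional outputs and a known joint error covariance, whose spectrum lies in $[1,\kappa]$ and whose blocks commute up to $\delta$. For fixed $n\ge3$ and $\kappa>1$, the worst-case relative excess mean squared error of the best orthonormal basis has order $\delta\log\min(d,1/\delta)$. For two solvers it has order $\delta$.

The logarithm has a topological cause, which is more severe for individual linear quantities of interest. With three correlated solvers, any $\delta>0$ and $d\to\infty$, no basis reduces the worst-case excess variance of the plain average by more than a factor of two. Our upper bound comes from a randomized joint diagonalization, which also gives the optimal Frobenius-norm rate for approximating any fixed number $m\ge3$ of almost commuting Hermitian contractions by commuting ones.

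## 1 Introduction

Solvers for a partial differential equation (PDE) tend to fail in different ways. One may be inaccurate in part of the domain, and another in a range of frequencies. Bourdais & Owhadi (2025) exploit such differences through Minimal Variance Aggregation (MVA) and its empirical version, MEVA, which weight the solvers at each grid point according to their errors. They remark that the same operation could be applied to Fourier coefficients.

This suggests improving the method by choosing the transform as well as the weights. If one orthonormal basis diagonalizes all the error covariances and cross-covariances, MVA in that basis is optimal among all linear unbiased aggregates. For discretizations with variable coefficients, one can typically only hope that these operators *almost* commute. We ask how much is then lost, even when the covariance is known and the basis is chosen with full knowledge of it.

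**Related work.** Minimal variance combination of forecasts goes back to Bates & Granger (1969). The fusion literature compares scalar, diagonal and matrix weights in given coordinates (Deng et al., 2005), and Shmalo (2026) studies coordinate-wise combinations in operator learning. Here the coordinates are themselves optimized, which leads to almost commuting matrices.

In operator norm, two almost commuting Hermitian matrices are close to a commuting pair (Lin, 1997), with the optimal rate due to Kachkovskiy & Safarov (2016). This fails for three (Davidson, 1985; Choi, 1988), and there is an obstruction for five real symmetric matrices (Boersema et al., 2016). In normalized Frobenius norm, approximation is always possible. The best general estimates known to us are those of Glebsky (2010) and Filonov & Kachkovskiy (2010). For commutators of size $\gamma$, the latter obtain distance $O(\gamma^{1/4})$ for two matrices, with an exponent that deteriorates as matrices are added.

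Hastings & Loring (2010) connect these obstructions to localized Wannier bases. For periodic systems, a nonzero Chern number forces a divergent second moment (Thouless, 1984; Monaco et al., 2018). Lu & Stubbs (2024) exclude uniformly bounded moments of order greater than two without periodicity. Our lower bound is a quantitative statement of this kind, at the second moment and for arbitrary orthonormal bases in finite dimension.

**Contributions.** Under the covariance assumptions of Section 3.1, we obtain the following.

- **The sharp price of a basis.** Theorem 1 gives the worst-case excess mean squared error of the best orthonormal basis, up to constants depending on $n$ and $\kappa$.
- **Optimal joint diagonalization.** Theorem 3 improves the Frobenius estimates above to $O(\sqrt{\gamma\log(1/\gamma)})$ for any fixed number of matrices. It also shows that the logarithm is necessary from three matrices on.
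- **A loss that does not vanish.** Theorem 2 shows that, with three or more solvers, every basis can be forced to lose a fixed factor on some quantity of interest, however small $\delta>0$ is. Its proof adapts Choi's argument.

Section 2 defines the aggregates and presents the hard example. Section 3 states the theorems and constructs the basis. Section 4 treats independent errors and the use of several bases. The proofs are in the appendices.

## 2 The minimal variance aggregation of fields

### 2.1 Best operator weights when the error covariance is known

Fix the input of the PDE; everything below may depend on it. The target is $Y\in\mathbb C^d$, and solver $i$ returns $M_i=Y+Z_i$, with $\mathbb E Z_i=0$. The joint covariance $A$, with $d\times d$ blocks $A_{ij}=\mathbb E[Z_iZ_j^*]$, is positive definite. Real fields have real $A$. We write $\|\cdot\|$ for Hilbert-space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[X,X']=XX'-X'X$.

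Let $\mathbf 1$ be the block column made of $n$ identity matrices. A deterministic block row $W=(W_1,\dots,W_n)$ with $W\mathbf 1=I$ defines the unbiased aggregate $\sum_iW_iM_i$. Its error covariance is $\Sigma(W)=WAW^*$. Put
$$\Sigma^\circ=(\mathbf 1^*A^{-1}\mathbf 1)^{-1},\qquad W^\circ=\Sigma^\circ\mathbf 1^*A^{-1}.$$
Since $(W-W^\circ)\mathbf 1=0$, we have the Gauss–Markov identity
$$\Sigma(W)=\Sigma^\circ+(W-W^\circ)A(W-W^\circ)^*.\tag{1}$$
Thus $W^\circ$ is optimal for every linear quantity of interest $v^*Y$ at once. We measure the loss of $W$ by
$$e_{\rm mse}(W)=\frac{\operatorname{tr}\Sigma(W)}{\operatorname{tr}\Sigma^\circ}-1,\qquad
e_{\max}(W)=\max_{v\ne0}\frac{v^*\Sigma(W)v}{v^*\Sigma^\circ v}-1.$$
These satisfy $0\le e_{\rm mse}\le e_{\max}$.

### 2.2 Aggregation in a basis

A *basis aggregation* transforms the outputs, combines them coefficient by coefficient, and transforms back:
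$$W_i=T^{-1}\operatorname{Diag}(\alpha_{i1},\dots,\alpha_{id})\,T,\qquad \sum_i\alpha_{ik}=1.\tag{2}$$
Let $\mathcal B$ be the set of these weights, over all invertible $T$ and complex coefficients. Let $\mathcal O\subset\mathcal B$ be the subset obtained with unitary $T$. It contains point-wise and Fourier aggregation.

**Remark.** In an orthonormal basis $(u_k)$, the mean squared error is a sum of separate terms, one per coefficient. The best weights are therefore given by scalar MVA with covariance $(u_k^*A_{ij}u_k)_{ij}$. For independent errors they are the softmax of the negative log-variances, as in MEVA.

**Pathological example: A sphere of optimal weights.** Take a block row $B=(B_1,\dots,B_{n-1})$ with $\|B\|\le1$. Let $\mu=(\kappa+1)/2$ and $0<\tau\le(\kappa-1)/2$. Let $O$ be a real orthogonal $n\times n$ matrix with first row $(1,\dots,1)/\sqrt n$, and set
$$A=(O\otimes I)^T\left[\mu I-\tau\begin{pmatrix}0&B\\B^*&0\end{pmatrix}\right](O\otimes I).\tag{3}$$
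The spectrum of $A$ lies in $[1,\kappa]$. Every unbiased $W$ has the form $n^{-1/2}(I,\frac\tau\mu G)(O\otimes I)$, where the blocks $G_a$ are linear combinations of the $W_i$. Completing the square gives
$$n\Sigma(W)=\mu I-\frac{\tau^2}{\mu}BB^*+\frac{\tau^2}{\mu}(G-B)(G-B)^*.\tag{4}$$
The optimal aggregate is $G=B$, and the plain average is $G=0$. A basis aggregation must have commuting blocks $G_a$.

For $q\ge2$, define real $q\times q$ matrices by
$$Re_k=\frac{2k+1-q}{q+1}e_k,\qquad Se_k=\frac{2\sqrt{(k+1)(q-1-k)}}{q+1}e_{k+1},\qquad 0\le k<q,\tag{5}$$
where $Se_{q-1}=0$. These are essentially Choi's matrices. Take $n=3$, $d=q$ and $B=(R,S)$.

On a uniform grid of $[-1,1]$, the matrix $R$ multiplies by the position $x$. The matrix $S$ shifts by one cell and multiplies by approximately $\sqrt{1-x^2}$. Informally, a wave packet with position $x$ and frequency $\xi$ should receive the weights $(x,\sqrt{1-x^2}\,e^{i\xi})$. These weights cover a sphere, and we will see that this prevents any basis from following them.

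## 3 Aggregation through joint diagonalization

### 3.1 Modelling the covariance

Fix $n\ge2$ and $\kappa>1$. Let $\mathcal A(d,\delta)$ be the set of covariances satisfying
$$I\preceq A\preceq\kappa I,\qquad \|[A_{ij},A_{kl}]\|\le\delta\quad\text{for all }i,j,k,l.\tag{6}$$
When $\delta=0$, the blocks form a commuting family closed under adjoints, so $W^\circ\in\mathcal O$. If the blocks are fixed stencils with Lipschitz coefficients on a periodic grid of mesh $h$, their commutators are $O(h)$.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$ and $\kappa$. We do not optimize them. Since $I/n\preceq\Sigma^\circ\preceq\kappa I/n$, equation (1) gives
$$e_{\rm mse}(W)\asymp\frac1d\|W-W^\circ\|_F^2,\qquad e_{\max}(W)\asymp\|W-W^\circ\|^2.\tag{7}$$

### 3.2 Two theorems on the price of a single basis

**Theorem 1.** *For all $d\ge2$ and $0<\delta\le1/2$,*
$$\sup_{A\in\mathcal A(d,\delta)}\ \inf_{W\in\mathcal O}e_{\rm mse}(W)\asymp
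\begin{cases}\delta,&n=2,\\ \delta\log\min(d,1/\delta),&n\ge3.\end{cases}$$
*The lower bounds hold with real $A$. For $n\ge4$, the lower bound also holds with $\mathcal B$ in place of $\mathcal O$.*

The loss averaged over all directions therefore vanishes with $\delta$, uniformly in the dimension. The loss in the worst direction does not.

**Theorem 2.** *Let $n\ge3$ and $K=(\kappa-1)^2/(4\kappa)$. The plain average has $e_{\max}\le K$ whenever $I\preceq A\preceq\kappa I$. For every $\delta>0$,*
$$\liminf_{d\to\infty}\ \sup_{A\in\mathcal A(d,\delta),\ A\text{ real}}\ \inf_{W\in\mathcal B}e_{\max}(W)\ge\frac K2.$$

The first assertion is the Kantorovich inequality. The second shows that the dimension-free worst-case loss jumps from $0$ at $\delta=0$ to at least $K/2$ at every positive $\delta$.

### 3.3 Computing the basis

For Hermitian matrices $X=(X_1,\dots,X_m)$ and an orthonormal basis $U=(u_k)$, write
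$$\operatorname{off}_U(X)=\sum_a\sum_{k\ne l}|u_k^*X_au_l|^2=\sum_k\min_{z\in\mathbb R^m}\sum_a\|(X_a-z_a)u_k\|^2.$$
This is the squared Frobenius distance from $X$ to the tuples that are diagonal in $U$. By (7), we want it to be small for the real and imaginary Hermitian parts of the $W_i^\circ$. Suppose that
$$\|X_a\|\le1,\qquad\sum_{a<b}\|[X_a,X_b]\|_F^2\le\gamma^2d,\qquad0<\gamma\le1.\tag{8}$$
We construct a random basis in three steps.

1. Let $r^2=\gamma/2$, and let $\phi$ be the square root of the $\mathcal N(0,r^2)$ density. On $\Omega=\mathbb R^m\times\{1,\dots,d\}$, define the isometry $V:\mathbb C^d\to L^2(\Omega)$ by
$$(Vu)(y,\cdot)=\phi(y_m-X_m)\cdots\phi(y_1-X_1)u.$$
2. Start from the projection $P=VV^*$, identified with its kernel. For $\ell=d,\dots,1$, draw $\omega$ with density $P(\omega,\omega)/\ell$, set $v_\ell=P(\cdot,\omega)/\sqrt{P(\omega,\omega)}$, and replace $P$ by $P-v_\ell v_\ell^*$.
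3. Return $u_\ell=V^*v_\ell$ for $\ell=1,\dots,d$.

Step 1 is a sequence of approximate measurements in the sense of von Neumann (1932), who also proposed orthogonalizing wave packets to obtain commuting observables. Step 2 is the determinantal sampler of Hough et al. (2006), or randomly pivoted Cholesky (Chen et al., 2025) applied to a projection. Damle et al. (2015) use selected columns of a projection to build localized bases. What we add is the following guarantee.

**Theorem 3.** *Under (8), the basis $U$ is orthonormal and*
$$\mathbb E\operatorname{off}_U(X)\le m\gamma d\,\big(7+4\log\min(d,1/\gamma)\big).$$
*Conversely, let $m\ge3$, $d\ge2$ and $0<\gamma\le1/2$. Some tuple satisfying (8) has $\operatorname{off}_U(X)\ge c\,\gamma d\log\min(d,1/\gamma)$ for every orthonormal basis $U$, where $c>0$ is absolute.*

## 4 Variants

### 4.1 Independent errors

Example (3) uses correlations between solvers, whereas MEVA is usually run with a diagonal covariance model. With a few more solvers, obstructions remain even when that model is correct.

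**Proposition 4.** *Restrict to covariances with $A_{ij}=0$ for $i\ne j$.*

*(a) For $n\ge4$ and complex $A$, the lower bound of Theorem 1 holds over $\mathcal B$.*

*(b) Suppose that $n\ge4$ with complex $A$, or $n\ge6$ with real $A$. For every $\delta>0$, there are $d$ and such an $A\in\mathcal A(d,\delta)$ with $\inf_{\mathcal B}e_{\max}\ge c$.*

### 4.2 One basis for each difference of solvers

Both the logarithm and the jump come from sharing one basis among all the weights. The next statement is a direct consequence of the theorem of Kachkovskiy and Safarov.

**Proposition 5.** *For every $A\in\mathcal A(d,\delta)$ there are $D_1,\dots,D_{n-1}$, each diagonal in its own orthonormal basis, such that the aggregate $M_n+\sum_{i<n}D_i(M_i-M_n)$ has $e_{\max}\le C\delta$.*

## 5 Discussion

Under (6), choosing the transform makes coefficient-wise MVA nearly optimal in mean squared error when $\delta$ is small, and Theorem 1 gives the exact order of what remains. With three or more solvers, no transform provides the same assurance for all quantities of interest, uniformly in the dimension. Better covariance estimates cannot remove this loss, since the lower bounds assume that $A$ is known. Proposition 5 identifies a change of architecture that does remove it.

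The results concern unbiased solvers, well-conditioned covariances, and weights that do not depend on the realized errors. The lower bounds do not cover redundant representations or post-processing. For instance, taking the real part of an aggregate formed in a complex basis can lead outside the class (2). We also leave open whether the logarithm is needed for three solvers with non-orthogonal bases, or for errors that are both real and independent.

## References

- J. M. Bates and C. W. J. Granger. The combination of forecasts. *Operational Research Quarterly* 20, 1969.
- J. Boersema, T. Loring and E. Ruiz. Pictures of KK-theory for real C\*-algebras and almost commuting matrices. *Banach J. Math. Anal.* 10, 2016.
- T. Bourdais and H. Owhadi. Minimal variance model aggregation: a principled, non-intrusive, and versatile integration of black box models. *ICLR*, 2025. arXiv:2409.17267.
- Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78, 2025.
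- M.-D. Choi. Almost commuting matrices need not be nearly commuting. *Proc. Amer. Math. Soc.* 102, 1988.
- A. Damle, L. Lin and L. Ying. Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix. *J. Chem. Theory Comput.* 11, 2015.
- K. Davidson. Almost commuting Hermitian matrices. *Math. Scand.* 56, 1985.
- Z. Deng, Y. Gao, L. Mao, Y. Li and G. Hao. New approach to information fusion steady-state Kalman filtering. *Automatica* 41, 2005.
- N. Filonov and I. Kachkovskiy. A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002, 2010.
- L. Glebsky. Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. arXiv:1002.3082, 2010.
- M. Hastings and T. Loring. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *J. Math. Phys.* 51, 2010.
- J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys* 3, 2006.
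- I. Kachkovskiy and Y. Safarov. Distance to normal elements in C\*-algebras of real rank zero. *J. Amer. Math. Soc.* 29, 2016.
- H. Lin. Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.* 13, 1997.
- J. Lu and K. Stubbs. Algebraic localization of Wannier functions implies Chern triviality in non-periodic insulators. *Ann. Henri Poincaré* 25, 2024.
- N. Marzari and D. Vanderbilt. Maximally localized generalized Wannier functions for composite energy bands. *Phys. Rev. B* 56, 1997.
- D. Monaco, G. Panati, A. Pisante and S. Teufel. Optimal decay of Wannier functions in Chern and quantum Hall insulators. *Comm. Math. Phys.* 359, 2018.
- Y. Shmalo. Neural means and kernel corrections for operator learning. arXiv:2609.00389, 2026.
- D. Thouless. Wannier functions for magnetic sub-bands. *J. Phys. C* 17, 1984.
- J. von Neumann. *Mathematische Grundlagen der Quantenmechanik*. Springer, 1932.

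## A The upper bound in Theorem 3

Let $Q_a$ be multiplication by $y_a$ on $L^2(\Omega)$. Functions in the range of $V$ have Gaussian decay, so all the moments below are finite.

### A.1 Passing to commuting operators

By the spectral theorem, integrating $\phi(y-X_a)^2$ against $1$, $y$ and $y^2$ gives $I$, $X_a$ and $X_a^2+r^2I$. In particular, $V$ is an isometry. Moreover,
$$\int\phi(y-s)\phi(y-s')\,dy=e^{-(s-s')^2/(8r^2)}.$$
Let $t_1,\dots,t_m$ be independent $\mathcal N(0,1/(4r^2))$ variables. Working in an eigenbasis of $X_b$, we get, for every matrix $G$,
$$\int\phi(y-X_b)\,G\,\phi(y-X_b)\,dy=\mathbb E\big[e^{it_bX_b}Ge^{-it_bX_b}\big].$$
Put $T_a=e^{it_1X_1}\cdots e^{it_{a-1}X_{a-1}}$. Integrating successively in $y_m,\dots,y_1$ yields
$$V^*Q_aV=\mathbb E[T_aX_aT_a^*],\qquad \|Q_aV\|_F^2=\|X_a\|_F^2+dr^2.$$
Consequently,
$$\|Q_aV-VX_a\|_F^2=dr^2+\mathbb E\|[T_a,X_a]\|_F^2.$$
The product rule and Duhamel's formula give $\|[T_a,X_a]\|_F\le\sum_{b<a}|t_b|\,\|[X_b,X_a]\|_F$. By Cauchy–Schwarz and (8),
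$$\Delta:=\sum_a\|Q_aV-VX_a\|_F^2\le mdr^2+\frac{m\gamma^2d}{4r^2}=m\gamma d.\tag{9}$$

### A.2 An energy that does not increase on average

For a projection $P\preceq VV^*$ of rank $\ell\ge1$, and a unit vector $v$ in its range, define
$$\mathcal E(P)=\sum_a\|(I-P)Q_aP\|_F^2,\qquad s(v)=\sum_a\big(\|Q_av\|^2-\langle v,Q_av\rangle^2\big).$$
The first quantity is the gauge-invariant spread of Marzari & Vanderbilt (1997). The second equals $\min_z\sum_a\|(Q_a-z_a)v\|^2$. Writing $y,y'$ for the $\mathbb R^m$ components of $\omega,\omega'$, we have
$$\mathcal E(P)=\sum_a\big(\|Q_aP\|_F^2-\|PQ_aP\|_F^2\big)=\frac12\iint\|y-y'\|^2|P(\omega,\omega')|^2\,d\omega\,d\omega'.\tag{10}$$

Draw $\omega$ and $v$ as in Step 2. Then $v$ is a unit vector in the range of $P$, and $\mathbb E[vv^*]=P/\ell$. Choosing $z=y$ in the minimum and using (10),
$$\mathbb E\,s(v)\le\frac{2\mathcal E(P)}{\ell}.\tag{11}$$
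For the projection $P'=P-vv^*$,
$$\begin{aligned}
\|Q_aP'\|_F^2&=\|Q_aP\|_F^2-\|Q_av\|^2,\\
\|P'Q_aP'\|_F^2&=\|PQ_aP\|_F^2-2\|PQ_av\|^2+\langle v,Q_av\rangle^2.
\end{aligned}$$
Subtracting and summing over $a$ gives
$$\mathcal E(P')=\mathcal E(P)+s(v)-2\sum_a\|(I-P)Q_av\|^2.$$
The last sum has expectation $\mathcal E(P)/\ell$. Hence (11) implies $\mathbb E\,\mathcal E(P')\le\mathcal E(P)$.

Initially $\mathcal E(VV^*)\le\Delta$, because $(I-VV^*)VX_a=0$. By induction,
$$\mathbb E\,s(v_\ell)\le2\Delta/\ell\qquad(1\le\ell\le d).\tag{12}$$

### A.3 Returning to the original space

The $v_\ell$ form an orthonormal basis of the range of $V$, so $U$ is orthonormal. We have
$$V(X_a-z_a)u_\ell=(Q_a-z_a)v_\ell-(Q_aV-VX_a)u_\ell.$$
The contribution of $u_\ell$ to $\operatorname{off}_U(X)$ is therefore at most $2s(v_\ell)+2\sum_a\|(Q_aV-VX_a)u_\ell\|^2$. It is also at most $m$. Using the latter bound for $\ell\le\gamma d$ and (12) for the other indices,
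$$\mathbb E\operatorname{off}_U(X)\le m\gamma d+2\Delta+4\Delta\sum_{\gamma d<\ell\le d}\frac1\ell.$$
The sum is at most $1+\log\min(d,1/\gamma)$, and (9) completes the proof. ∎

## B The lower bound in Theorem 3

All constants in this appendix are absolute.

### B.1 The matrices of the example

With $R,S$ as in (5), define Hermitian matrices by $X_1+iX_2=S$ and $X_3=R$. The matrices $\frac{q+1}2X_a$ are the standard spin-$\frac{q-1}2$ matrices. In particular, rotations of $(X_1,X_2,X_3)$ are implemented by unitary conjugation. With $g_q=(q-1)/(q+1)$, we have
$$\|[X_a,X_b]\|\le\frac2q,\qquad\sum_aX_a^2=g_qI,\qquad\Big\|\sum_az_aX_a\Big\|=g_q\quad\text{for unit }z\in\mathbb R^3.\tag{13}$$

Give the unit sphere $\mathbb S\subset\mathbb R^3$ its uniform probability measure. Use coordinates $x_3=2t-1$ and $x_1+ix_2=2\sqrt{t(1-t)}\,e^{i\varphi}$. From here on, $V$ denotes the map
$$Ve_k=\sqrt{q\tbinom{q-1}k}\;t^{k/2}(1-t)^{(q-1-k)/2}e^{ik\varphi}.$$
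Beta integrals show that $V$ is an isometry into $L^2(\mathbb S)$ and that $V^*x_aV=X_a$. By the binomial theorem, the kernel of $P=VV^*$ satisfies
$$|P(x,y)|=q\big(1-\|x-y\|^2/4\big)^{(q-1)/2}.\tag{14}$$

Define
$$F(x)=\sum_ax_a\sigma_a=\begin{pmatrix}x_3&x_1+ix_2\\x_1-ix_2&-x_3\end{pmatrix},\qquad H=V^*FV=\begin{pmatrix}R&S\\S^*&-R\end{pmatrix},$$
where $V$ acts on both components. For $x,y\in\mathbb S$, the matrix $F(x)$ has eigenvalues $\pm1$. Also $\|F(x)-F(y)\|=\|x-y\|$ and $\|F(x)-F(y)\|_F^2=2\|x-y\|^2$.

For $0\le k\le q-2$, the plane spanned by $(e_{k+1},0)$ and $(0,e_k)$ is invariant under $H$, with eigenvalues $1$ and $-g_q$. The two remaining vectors, $(e_0,0)$ and $(0,e_{q-1})$, have eigenvalue $-g_q$. Thus
$$H\text{ has eigenvalue }1\text{ with multiplicity }q-1,\text{ and }-g_q\text{ with multiplicity }q+1.\tag{15}$$

### B.2 Every scale contributes to the error

**Lemma 6.** *Let $X$ be a direct sum of $N$ of these triples, of sizes $q_1,\dots,q_N\ge q\ge2$. Every orthonormal basis $U$ satisfies $\operatorname{off}_U(X)\ge cN\log q$.*

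*Proof.* Let $d=\sum_\nu q_\nu$, and let $V:\mathbb C^d\to L^2(\mathbb S;\mathbb C^N)$ be the direct sum of the isometries above. Put $v_k=Vu_k$, and write
$$(u_k^*X_au_k)_{a}=\int x\,\|v_k(x)\|^2dx=\rho_kz_k,\qquad z_k\in\mathbb S,\quad0\le\rho_k\le1.$$

*Step 1: reduction to tails.* By (13),
$$\operatorname{off}_U(X)=\sum_\nu q_\nu g_{q_\nu}-\sum_k\rho_k^2\ge\sum_k(1-\rho_k^2)-2N.$$
Define
$$\Lambda(s)=\sum_k\int_{\|x-z_k\|\ge s}\|v_k(x)\|^2dx.$$
Since $\int\|x-z_k\|^2\|v_k(x)\|^2dx=2(1-\rho_k)\le2(1-\rho_k^2)$, we obtain
$$\operatorname{off}_U(X)\ge\int_0^\infty s\Lambda(s)\,ds-2N.\tag{16}$$
Also $\rho_k\le\|\sum_az_{ka}X_au_k\|$, so (13) gives $\sum_k\rho_k^2\le\sum_\nu q_\nu g_{q_\nu}^2$. Therefore
$$\operatorname{off}_U(X)\ge\sum_\nu q_\nu g_{q_\nu}(1-g_{q_\nu})\ge\tfrac49N.\tag{17}$$

*Step 2: moving the imbalance (15) into a small cap.* Fix $z\in\mathbb S$ and $0<r\le\pi$. In geodesic polar coordinates about $z$, let
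$$f_r(\vartheta,\varphi)=\big(\min(\pi,\pi\vartheta/r),\varphi\big).$$
This map equals $-z$ outside the open cap of radius $r$ about $z$, and $f_\pi$ is the identity. It is $\pi/r$-Lipschitz for geodesic distance, because $\sin(\lambda\vartheta)\le\lambda\sin\vartheta$ when $\lambda\ge1$ and $0\le\lambda\vartheta\le\pi$. Hence it is $5/r$-Lipschitz for Euclidean distance.

Let $F_r=F\circ f_r$, $H_r=V^*F_rV$ and $P=VV^*$. For fixed $x$, the variable $w=\|x-y\|^2/4$ is uniform on $[0,1]$. The Schur test and (14) give
$$\|[F_r,P]\|\le\frac5r\max_\nu\int_0^12\sqrt w\,q_\nu(1-w)^{(q_\nu-1)/2}dw\le\frac{C_0}{r\sqrt q}.$$
Since $I-H_r^2=V^*F_r(I-P)F_rV$, the matrix $H_r$ is invertible for $r\ge r_0:=2C_0/\sqrt q$. It depends continuously on $r$. By (15), it has exactly $d+N$ negative eigenvalues whenever $r_0\le r\le\pi$.

The matrix $D=\sum_kF_r(z_k)\otimes u_ku_k^*$ has a $d$-dimensional eigenspace with eigenvalue $1$. Inside $\mathbb C^{2d}$, this eigenspace meets the negative spectral subspace of $H_r$ in a subspace $\mathcal W$ of dimension at least $N$. Set $E=F_rV-VD$. For every unit $w\in\mathcal W$,
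$$\|Ew\|\ge|\langle Vw,Ew\rangle|=|w^*(H_r-D)w|\ge1.\tag{18}$$

*Step 3: short distances cannot account for (18).* In the basis $U$, the operator $E$ has kernel
$$E(x,k)=\big(F_r(x)-F_r(z_k)\big)\otimes v_k(x).$$
Partition $\mathbb R^3$ into a grid of half-open cubes of side $s=r/1500$. Call $(x,k)$ *near* if the cubes containing $x$ and $z_k$ coincide or touch, and *far* otherwise. Split $E=E_{\rm near}+E_{\rm far}$ accordingly.

Consider the block of $E$ associated with one near pair of cubes. Choose a centre $z_{k_0}$ in the input cube, and put $F_0=F_r(z_{k_0})$. The identity
$$E=(F_r-F_0)V-V(D-F_0\otimes I)$$
bounds the norm of this block by $(5/r)(2\sqrt3+\sqrt3)s$. There are 27 possible offsets between the two cubes. Blocks with the same offset have orthogonal domains and orthogonal ranges. Hence
$$\|E_{\rm near}\|\le27\cdot15\sqrt3\,s/r<\tfrac12.$$
By (18), applied to an orthonormal basis of $\mathcal W$, we get $\|E_{\rm far}\|_F^2\ge N/4$.

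Far pairs satisfy $\|x-z_k\|\ge s$. The kernel vanishes unless $x$ or $z_k$ belongs to the cap. Writing $\chi$ for the indicator of the cap, we conclude that
$$\frac N4\le8\sum_k\int_{\|x-z_k\|\ge s}\big(\chi(x)+\chi(z_k)\big)\|v_k(x)\|^2dx.\tag{19}$$

*Step 4: summing over caps and scales.* For $r\le1$, a maximal family of disjoint open caps of radius $r$ has at least $r^{-2}$ members. Indeed, the doubled caps cover the sphere, and each has measure $\sin^2r\le r^2$. Summing (19) over this family gives
$$\Lambda(r/1500)\ge\frac{N}{64r^2}\qquad(r_0\le r\le1).$$
Inserting this in (16) yields $\operatorname{off}_U(X)\ge cN\log q-CN$. If $r_0>1$, this inequality is trivial after enlarging $C$. A suitable convex combination with (17) proves the lemma. ∎

### B.3 Choosing the block sizes

Given $d\ge2$ and $0<\eta\le1/2$, put $q=\min(d,\lfloor1/\eta\rfloor)$ and $N=\lfloor d/q\rfloor\ge d/(2q)$. Split $d$ into $N$ blocks of size at least $q$, and call the resulting triple $X^\eta$. Then $\eta q\le1$, the commutators of $X^\eta$ have norm at most $2/q$, and Lemma 6 gives
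$$\operatorname{off}_U(X^\eta)\ge c\,\frac dq\log\min(d,1/\eta)\quad\text{for every }U.\tag{20}$$
For the converse in Theorem 3, take $\eta=\gamma$ and the tuple $\frac12\sqrt{\gamma q}\,X^\gamma$, completed by zero matrices. It satisfies (8), and (20) gives the claim. ∎

We will also use the following consequence. Any commuting matrices $G_1,G_2,G_3$, normal or not, are upper triangular in a common orthonormal basis $U$. Comparing strictly lower triangular parts gives
$$\sum_a\|G_a-X_a^\eta\|_F^2\ge\tfrac12\operatorname{off}_U(X^\eta)\ge c\,\frac dq\log\min(d,1/\eta).\tag{21}$$

## C The theorems on aggregation

### C.1 The upper bounds

The optimal weights satisfy $\|W_i^\circ\|\le\kappa$. For any $d\times d$ matrix $G$ we have $(I_n\otimes G)\mathbf 1=\mathbf 1G$. Apply the product rule and the identity $[L^{-1},G]=-L^{-1}[L,G]L^{-1}$ to the definition of $W^\circ$. This gives
$$\|[W_i^\circ,G]\|+\|[W_i^{\circ*},G]\|\le C\max_{k,l}\|[A_{kl},G]\|.$$
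Use this first with $G$ a block of $A$, and then with $G=W_j^\circ$ or its adjoint. All commutators among the $W_i^\circ$ and their adjoints then have norm at most $C\delta$.

*Proof of Proposition 5.* Kachkovskiy & Safarov (2016) prove that, for every square complex matrix $L$, there is a normal matrix $D$ with $\|L-D\|\le C\|[L,L^*]\|^{1/2}$, where $C$ is absolute. Apply this to $W_1^\circ,\dots,W_{n-1}^\circ$, and take $W=(D_1,\dots,D_{n-1},I-\sum_iD_i)$. Then $\|W-W^\circ\|\le C\sqrt\delta$, and (7) concludes. ∎

For $n=2$, these weights belong to $\mathcal O$, which proves the upper bound of Theorem 1 in that case.

For $n\ge3$, write $W_j^\circ/\kappa=X_{2j-1}+iX_{2j}$ with Hermitian $X_a$. These $m=2n$ contractions satisfy the commutator bound in (8) with $\gamma=C\delta$, where we may take $C\ge1$. If $\gamma\le1$, Theorem 3 supplies a basis with
$$\operatorname{off}_U(X)\le Cd\,\delta\log\min(d,1/\delta).$$
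If $\gamma>1$, any basis satisfies this bound, because $\operatorname{off}_U(X)\le md$. Let $W_i$ be the diagonal part of $W_i^\circ$ in this basis. Then $W\in\mathcal O$ and $\|W-W^\circ\|_F^2=\kappa^2\operatorname{off}_U(X)$. Equation (7) gives the upper bound of Theorem 1.

### C.2 The lower bounds in Theorem 1

In construction (3), let $\beta$ be the largest norm of a commutator among the $B_a$ and their adjoints. The blocks of $A$ then commute up to $C\tau^2\beta$. By (4),
$$e_{\rm mse}(W)\ge\frac{\tau^2}{\mu^2d}\|G-B\|_F^2.\tag{22}$$

For $n=2$, let $B$ be the direct sum of $\lfloor d/2\rfloor$ copies of $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, with an extra zero if $d$ is odd. Take $\tau^2=c\delta$, with $c$ small enough that $A\in\mathcal A(d,\delta)$. Every unit vector satisfies $|u^*Bu|\le1/2$. So any $G$ that is diagonal in an orthonormal basis satisfies
$$\|G-B\|_F^2\ge\lfloor d/2\rfloor-d/4\ge d/12,$$
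and (22) gives $e_{\rm mse}\ge c\delta$.

For $n\ge3$, take $X=X^\delta$ from Appendix B.3 and $\tau^2=c\delta q$. Choose
$$B=(X_3,\ X_1+iX_2)\quad\text{if }n=3,\qquad B=(X_3,\ X_1,\ iX_2,\ 0,\dots,0)\quad\text{if }n\ge4.$$
Both rows are real. They have norm at most one, by (15) and (13) respectively. Since $\beta\le C/q$ and $\delta q\le1$, a small enough $c$ ensures $A\in\mathcal A(d,\delta)$.

If $n=3$ and $W\in\mathcal O$ has basis $U$, then $\|G-B\|_F^2\ge\operatorname{off}_U(X)$, and we apply (20). If $n\ge4$ and $W\in\mathcal B$, we apply (21) to the commuting matrices $G_2,-iG_3,G_1$. In both cases, (22) gives $e_{\rm mse}\ge c\delta\log\min(d,1/\delta)$. ∎

### C.3 Proof of Theorem 2

Let $\Phi(L)=\mathbf 1^*L\mathbf 1/n$. Since $A+\kappa A^{-1}\preceq(\kappa+1)I$,
$$\Phi(A)\preceq(\kappa+1)I-\kappa\Phi(A^{-1})\preceq\frac{(\kappa+1)^2}{4\kappa}\Phi(A^{-1})^{-1}.$$
The plain average has covariance $\Phi(A)/n$, while $\Sigma^\circ=\Phi(A^{-1})^{-1}/n$. This proves the first assertion. The second uses Choi's eigenvalue count.

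**Lemma 7.** *Let $L$ be Hermitian, with no eigenvalue in $(-g,g)$ and with unequal numbers of positive and negative eigenvalues. If the eigenvalues of $\tilde L$, counted with multiplicity, are invariant under $\lambda\mapsto-\lambda$, then $\|\tilde L-L\|\ge g$.*

*Proof.* We have $\|(L-is)^{-1}\|\le1/g$ for real $s$. If $\|\tilde L-L\|<g$, no matrix on the segment from $L$ to $\tilde L$ has an eigenvalue on the imaginary axis. The eigenvalue counts in the two half-planes are then constant along the segment, which is a contradiction. ∎

Take $q=d$, and let $G_1,G_2$ commute. For
$$\tilde H=\begin{pmatrix}G_1&G_2\\S^*&-G_1\end{pmatrix},$$
the Schur complement formula gives $\det(\tilde H-\lambda I)=\det(\lambda^2I-G_1^2-S^*G_2)$, which is even in $\lambda$. By (15) and Lemma 7, $\|\tilde H-H\|\ge g_d$. The two block rows of $\tilde H-H$ are $(G_1-R,\ G_2-S)$ and $(0,\ R-G_1)$. Hence
$$\|(G_1-R,\ G_2-S)\|^2\ge g_d^2/2.\tag{23}$$

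Now use (3) with $B=(R,S,0,\dots,0)$ and $\tau=(\kappa-1)/2$. The commutators are $O(1/d)$, so $A\in\mathcal A(d,\delta)$ for large $d$. The matrix $BB^*$ is a diagonal block of $H^2$, so $BB^*\succeq g_d^2I$. For every $W\in\mathcal B$, equations (4) and (23) give
$$e_{\max}(W)\ge\frac{\tau^2g_d^2}{2(\mu^2-\tau^2g_d^2)}.$$
As $d\to\infty$, the right side tends to $K/2$. ∎

## D Independent errors: proof of Proposition 4

### D.1 Encoding a Hermitian tuple

Let $X_1,\dots,X_m$ be Hermitian contractions with $m<n$. Put $X_{m+1}=-\sum_{a\le m}X_a$, and $X_i=0$ for $i>m+1$. For $\tau>0$ small enough in terms of $n$ and $\kappa$, the block-diagonal covariance
$$A_{ii}=\sqrt\kappa\,(I+\tau X_i)^{-1}$$
has spectrum in $[1,\kappa]$. Its blocks commute up to $C\tau^2\max_{a,b\le m}\|[X_a,X_b]\|$, and $W_i^\circ=(I+\tau X_i)/n$. For $W\in\mathcal B$, the matrices $G_a=(nW_a-I)/\tau$ commute. By (7),
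$$e_{\rm mse}\ge\frac{c\tau^2}d\sum_{a\le m}\|G_a-X_a\|_F^2,\qquad e_{\max}\ge c\tau^2\max_{a\le m}\|G_a-X_a\|^2.\tag{24}$$

Part (a) follows from (21), with $X=X^\delta$ and $\tau^2=c\delta q$. For the complex case of (b), fix $\tau$, take a single triple of large size $q$, and apply (23) to $G_3$ and $G_1+iG_2$.

### D.2 The real case

For the triple of Appendix B.1, the matrices $X_1,X_3$ are real and $X_2$ is purely imaginary. The five contractions
$$X_3\otimes I,\quad X_1\otimes I,\quad I\otimes X_3,\quad I\otimes X_1,\quad X_2\otimes X_2$$
are therefore real symmetric, and they commute up to $O(1/q)$. By (24), it suffices to show that they stay a fixed distance from all commuting tuples as $q\to\infty$. A cyclic permutation of the axes is a rotation, so they are unitarily equivalent to
$$(\mathsf X_1,\dots,\mathsf X_5)=(X_1\otimes I,\ X_2\otimes I,\ I\otimes X_1,\ I\otimes X_2,\ R\otimes R).$$

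On $\mathbb C^2\otimes\mathbb C^q$, set
$$D=\sigma_1\otimes X_1+\sigma_2\otimes X_2,\qquad\Theta=\sigma_3\otimes I,\qquad\tilde R=I\otimes R-\frac{\Theta}{q+1},\qquad h=\frac q{q+1}.$$
These matrices preserve the planes and the two lines used to prove (15). On each of these subspaces, $\tilde R$ is a scalar $\rho\in[-h,h]$, and $D$ is traceless with $D^2=h^2-\rho^2$. The matrix $\Theta$ anticommutes with $D$ and is traceless on each plane. On both lines, $\Theta\tilde R=-h$.

The three terms of
$$L=D\otimes I+\Theta\otimes D+\Theta\tilde R\otimes\Theta\tilde R$$
anticommute. On a tensor product of two of the subspaces above,
$$L^2=2h^2-\rho^2-\rho'^2+\rho^2\rho'^2\ge h^4.$$
If either factor is a plane, $L$ is traceless there, so its positive and negative eigenvalues are equal in number. On the four products of lines, $L=h^2$. Thus $L$ satisfies the hypotheses of Lemma 7 with $g=h^2$.

After reordering tensor factors, $L=\sum_a\Gamma_a\otimes\mathsf X_a+O(1/q)$, where
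$$(\Gamma_a)=(\sigma_1\otimes I,\ \sigma_2\otimes I,\ \sigma_3\otimes\sigma_1,\ \sigma_3\otimes\sigma_2,\ \sigma_3\otimes\sigma_3)$$
are anticommuting traceless involutions.

Let $G_1,\dots,G_5$ commute, and triangularize them simultaneously. Then $\sum_a\Gamma_a\otimes G_a$ becomes block triangular. Each diagonal block is a linear combination of the $\Gamma_a$, so it is traceless with scalar square. The spectrum is therefore symmetric about zero. Lemma 7 gives
$$\sum_a\|G_a-\mathsf X_a\|\ge h^2-O(1/q),$$
which tends to $1$. Taking $\tau$ fixed and $q$ large in (24) completes the proof. ∎
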